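\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}

\title{Non-normal regression errors with exact normal-theory statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Student's law does not characterise normal errors in regression. Take almost any design with an intercept, $d\geq2$ covariates and $n\geq d+3$ observations. Choose the $t$ statistic of a slope, the $F$ statistic of a proper subset of the slopes, or one standardised residual. We construct bounded iid errors under which this statistic has exactly its normal-theory distribution. If $n=d+3$, this can be done for the whole standardised empirical process, so that no test based on it detects these errors. For almost every design with $d\geq1$ and $n\geq d+3$, we also treat each of the truncated Cram\'er--von Mises, Shapiro--Wilk and Anderson--Darling tests. We find errors for which power equals size at all the critical values in any prescribed compact set that avoids finitely many exceptional points. The error law depends on the design and on the statistic, and its total variation distance from every normal law can be made arbitrarily close to one.
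\end{abstract}

\section{Definitions and notation}

We observe $X=\beta_0\mathbf{1}+\beta_1z_1+\dots+\beta_dz_d+\sigma\varepsilon\in\R^n$. The covariates $z_j$ are fixed, $\beta$ and $\sigma$ are unknown, and $\varepsilon_1,\dots,\varepsilon_n$ are iid. ``Almost every design'' refers to Lebesgue measure on $(z_1,\dots,z_d)$. Let $V$ be the orthogonal complement of $\mathbf 1,z_1,\dots,z_d$, with dimension $r=n-d-1$, unit sphere $S$ and orthogonal projection $P$. The standard basis of $\R^n$ is $e_1,\dots,e_n$.

The standardised residuals are $Y:=\sqrt n\,PX/|PX|=\sqrt n\,P\varepsilon/|P\varepsilon|$. With $\varphi$ and $\phi$ the $N(0,1)$ density and distribution function, the standardised empirical process and the truncated Cram\'er--von Mises (TCVM) statistic are
\[
\widehat b_n(x):=\frac1{\sqrt n}\sum_{i=1}^n\left(1_{\{Y_i\leq x\}}-\phi(x)\right),\qquad
T_n^*:=\int_{-a_n}^{a_n}\frac{\widehat b_n^2(x)}{\varphi(x)}\,dx,\qquad a_n:=\phi^{-1}(1-1/n).
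\]
A function $T$ on $S$ is always extended by $T(x):=T(Px/|Px|)$. We call it \emph{regular} if it is even and continuous, and $S$ is covered by finitely many $r$-simplices with disjoint interiors, on each of which $T$ agrees with a function that is real analytic on all of $S$. Cutting along the hyperplanes $Y_i=Y_j$ and $Y_i=\pm a_n$ shows that the TCVM, Shapiro--Wilk and Anderson--Darling statistics are regular.

For $0<\lambda<1$, a \emph{$\lambda$-alternative} is a continuous, even, compactly supported probability density whose total variation distance from every normal law exceeds $\lambda$.

We write $\hat g(u):=\int e^{-iux}g(x)\,dx$, and $\check F$ for the inverse transform, on $\R$ or on $V$. For $h$ defined on $\R$, $F$ defined on $V$ and a polynomial $Q$, put
\[
h^\otimes(t):=\prod_{i=1}^nh(t_i),\qquad L_Q(t):=e^{-|t|^2/2}\sum_{i=1}^nQ(t_i)\quad(t\in V),\qquad
\Lambda F(c):=\int_{\{x\in V:\,T(x)\leq c\}}\check F(x)\,dx .
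\]
Thus $\Lambda\hat p^\otimes$ is the distribution function of $T(\varepsilon)$ when the errors have density $p$. Let $\|F\|_q:=\max_{|a|\leq q}\sup_t(1+|t|)^q|\partial^aF(t)|$, where always $q>r$. We denote by $\X_q$ the Banach space of real even $C^q$ functions $R$ on $V$ with $R(0)=0$ and $\|R\|_q<\infty$. Finally, $\chi$ is an even smooth function with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$.

\section{Introduction}

Kalemkerian (2017) introduced $T_n^*$ for $d=0$, related its null limit to that of the Shapiro--Wilk (1965) statistic, and compared its power with that of other tests under 35 alternatives. Behind any such comparison lies the belief that these statistics are omnibus: if the errors are not normal, the law of the statistic changes. In practice the tests are very often applied to regression residuals, a use supported for large samples by Pierce and Kopecky (1979). Here we ask whether, at a given sample size, the null law of a standardised statistic forces the errors to be normal.

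If $\sigma$ is known, a single residual with a non-degenerate normal law is enough, by Cram\'er's decomposition theorem. With $\sigma$ unknown the question goes back to Kolmogorov. Zinger (1956) proved, for $d=0$ and $n\geq6$, that $Y$ is uniform on its sphere only under normality. Related characterisations are given by Zinger and Linnik (1964), Kotlarski (1967), Kagan, Linnik and Rao (1973, Chapter 13), Small (1983), and Prokhorov and Savitskii (2021).

For the one-sample $t$ statistic, Bondesson (1983) deduced normality from Student's law at all sample sizes, under moment assumptions. In the other direction, spherically symmetric errors preserve all the laws in question, but they are dependent unless they are normal. The examples with iid errors that we know of are those of Mauldon (1956) and Laha (1958) and their variants. They concern two observations and rest on explicit formulae for a quotient.

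We show that in regression the answer is negative for almost every design. Theorem 1, for $d\geq2$ and $n\geq d+3$, gives bounded errors for which a chosen $t$ interval for a slope is exact at every confidence level. It does the same for $F$ statistics and for one standardised residual. It also answers Kolmogorov's question negatively when $n=d+3$. Theorem 2, for $d\geq1$, covers every regular test of normality, at all critical values outside an arbitrarily small neighbourhood of a finite set.

The construction uses two familiar ideas. One is the choice of frequencies that satisfy no unwanted linear relation, as for Riesz products (Zygmund, 1959). The other is the correction of errors by nonlinear interactions of faster and faster oscillations, as in Nash (1954).

Section 3 explains the method. Section 4 states and proves the theorems, and Section 5 discusses their scope. Appendix 1 establishes the properties of almost every design that we use. Appendix 2 shows that the full vector $Y$ does characterise normality once $n\geq2d+5$.

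\section{Aims and approach}

Given $T$ and a set $K\subset\R$, we want a non-normal density $p$ with $\Lambda\hat p^\otimes=\Lambda\hat\varphi^\otimes$ on $K$. Since $T$ is scale invariant,
\begin{equation}\label{dil}
\Lambda[F(\cdot/k)]=\Lambda F\qquad\text{for all }k>0 .
\end{equation}
Suppose that we add $h(\cdot/k)$ to $\hat\varphi$. If the linear equations defining $V$ prevent the frequencies of $h$ from combining with low frequencies, the mixed terms in the product are smaller than any power of $1/k$. The remaining term changes the law of $T$ by $\Lambda h^\otimes$, whatever $k$ is. Positivity only requires $h$ to be as small as a fixed power of $1/k$. Such terms are therefore large enough to cancel the errors that they create. We now give the definitions that make this precise.

For $t\in V\setminus\{0\}$ let $\mathcal C(t):=\{0,\pm t_1,\dots,\pm t_n\}$. We call $t$ \emph{resonant} if $V\cap\mathcal C(t)^n$ contains a vector other than $0,t,-t$. An index $i$ is \emph{simple} if $t_i\neq0$ and $|t_i|\neq|t_j|$ for $j\neq i$. We call $t$ \emph{good} if it is not resonant and all its indices are simple.

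Let $t^0$ be non-resonant with $|t^0|=1/2$. Choose $\eta_0>0$ smaller than a third of the distance between any two points of $\mathcal C(t^0)$, and smaller than the distance from $V$ to $\mathcal C(t^0)^n\setminus V$ in the maximum norm. Then, in that norm,
\begin{equation}\label{iso}
\begin{gathered}
\text{a vector of $V$ whose coordinates are all within $\eta_0$ of $\mathcal C(t^0)$}\\
\text{is within $\eta_0$ of $0$, $t^0$ or $-t^0$.}
\end{gathered}
\end{equation}

A symmetric compact set $I\subset\{\eta<|u|\leq1\}$ \emph{has gap} $\eta\in(0,1)$ if every $t\in V$ with all its coordinates in $I\cup[-\eta,\eta]$ has them either all in $I$ or all in $[-\eta,\eta]$. A \emph{block} is a real even smooth function supported in such a set.

For example, let $t^0$ be good and let $f_i$ be real, smooth and supported within $\eta_0$ of $t^0_i$. By (\ref{iso}), $h(u):=\sum_i\{f_i(u)+f_i(-u)\}$ is a block with gap $\eta_0$, and
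\begin{equation}\label{prod}
h^\otimes(t)=\prod_if_i(t_i)+\prod_if_i(-t_i).
\end{equation}
We call it a \emph{product block}.

We say that $(T,K)$ is \emph{correctable} if there are an integer $q$, sets $I_m$ with gaps $\eta_m$ ($m\geq1$), and numbers $\kappa_m$ with
\begin{equation}\label{sep}
\kappa_0=1,\qquad \eta_m^2\kappa_m\geq2\kappa_{m-1},
\end{equation}
for which the following holds. To each $R$ in the closed unit ball of $\X_q$ one can assign blocks $h_m$ supported in $I_m$, and an even polynomial $Q$ with $Q(0)=0$, such that
\begin{gather}
\|h_m\|_{C^a}\leq C_a\kappa_m^{(a-3)/2}\qquad(a=0,1,2,\dots),\label{size}\\
\Lambda R=\Lambda L_Q+\sum_m\Lambda h_m^\otimes\qquad\text{on }K.\label{lin}
\end{gather}
The $C_a$ must not depend on $m$ or $R$, and $Q$ must have bounded degree and coefficients. Also $Q$ and each $h_m$ (in the supremum norm) must depend continuously on $R$. The series in (\ref{lin}) converges because $\|\check h_m\|_1\leq C\|h_m\|_{C^1}\leq C/\kappa_m$.

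\section{Exact distributions under non-normal errors}

\begin{theorem}
Let $d\geq2$ and $n\geq d+3$. For almost every design the following holds. Choose $0<\lambda<1$ and one of these statistics:
\begin{enumerate}
\item[(a)] the $t$ statistic of one slope, or the $F$ statistic of a non-empty proper subset of the slopes, centred at the true values;
\item[(b)] one standardised residual $Y_i$;
\item[(c)] if $n=d+3$, the whole vector $Y$, and with it the process $\widehat b_n$.
\end{enumerate}
Then there is a $\lambda$-alternative under which the chosen statistic has exactly the same distribution as under normal errors.
\end{theorem}

\begin{theorem}
Let $d\geq1$ and $n\geq d+3$. For almost every design and every regular statistic $T$ there is a finite set $E\subset\R$ with the following property. For each compact $K\subset\R\setminus E$ and each $0<\lambda<1$ there is a $\lambda$-alternative $p$ such that
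\[
\mathbb P_p(T\leq c)=\mathbb P_\varphi(T\leq c)\qquad\text{for all }c\in K.
\]
\end{theorem}

Proposition 1 reduces both theorems to correctability, which is proved in Propositions 2 and 3. We begin with the properties of the design. Their proof is in Appendix 1.

\begin{lemma}\label{gen}
Let $d\geq1$ and $r\geq2$. For almost every design:
\begin{enumerate}
\item[(i)] $V\cap\mathbb Z^n=\{0\}$. The forms $t_i$ and $t_i\pm t_j$ ($i<j$) are non-zero on $V$, and if $n\geq5$ no two of them are proportional.
\item[(ii)] The resonant vectors lie in finitely many subspaces of dimension at most $\max(r-d,0)$.
\item[(iii)] If $d\geq2$, each $Pe_i$ is good.
\item[(iv)] If $r=2$, $n\geq5$ and $t^{(i)}\in S$ has $i$th coordinate zero, then the numbers $|t_j^{(i)}|$, $j\neq i$, are all distinct and non-zero.
\end{enumerate}
In particular, the vectors that are not good lie in finitely many hyperplanes of $V$.
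\end{lemma}

\begin{proposition}
If $V\cap\mathbb Z^n=\{0\}$ and $(T,K)$ is correctable, then for each $0<\lambda<1$ there is a $\lambda$-alternative $p$ with $\Lambda\hat p^\otimes=\Lambda\hat\varphi^\otimes$ on $K$.
\end{proposition}

\begin{proof}
Take $\delta>0$ with $1-2\delta>\lambda$. Let $J$ be an even, strictly positive trigonometric polynomial of mean $1$ and degree $D$, with a fraction at least $1-\delta$ of its mass over $[-\pi,\pi]$ lying in $[-\pi\delta,\pi\delta]$. A mixture of a Fej\'er kernel and a constant will do. Let $k$ be large and $k_m:=k\kappa_m$. All estimates below are uniform over $R$ in the unit ball of $\X_q$. A function is \emph{negligible} if each of its Schwartz seminorms is $O(k^{-M})$ for every $M$.

\emph{Step 1. The density.} Given $R$, take $h_m$ and $Q$ from the definition, and define
\[
\hat H_m(u):=k^{-2}h_m(u/k_m),\quad H:=\sum_mH_m,\quad \hat\ell:=Q\hat\varphi,\quad b(x):=\varphi(x)J(kx/D)+k^{-2n}\ell(x),
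\]
\[
p(x):=\chi(x/\ln k)\,b(x)+\chi(x)\{H(x)+\gamma\},
\]
where the constant $\gamma$ makes $\int p=1$. By (\ref{size}), $\|k^{-2}h_m\|_{C^a}\leq C_ak_m^{(a-3)/2}$. Integration by parts gives
\[
|H_m^{(j)}(x)|\leq C_{a,j}\,k_m^{j-1/2}\,(1+k_m^{1/2}|x|)^{-a}\qquad\text{for all }a,j.
\]
Since $k_m\geq2^mk$, the function $H$ is continuous, $\|H\|_\infty=O(k^{-1/2})$, and $(1-\chi)H$ is negligible. So is $(1-\chi(\cdot/\ln k))b$, because $\ell/\varphi$ is a polynomial of bounded degree and coefficients. Also $\int H=0$ and $\int b=1+O(k^{-M})$ for all $M$. Hence $\gamma\chi$ and $p-b-H$ are negligible.

For large $k$ we have $b\geq\frac12(\min J)\varphi$ on $[-\ln k,\ln k]$. So $p$ is a continuous, even, compactly supported probability density.

\emph{Step 2. Its characteristic function on $V$.} Put $u_0:=\hat p-\hat H$ and $u_m:=u_{m-1}+\hat H_m$. Then $u_m\to\hat p$ uniformly, and each derivative of $u_m$ is bounded uniformly in $m$ and $k$.

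The function $\hat b^\otimes$ is a finite sum of polynomials times $e^{-|t-kl/D|^2/2}$, with $l\in\mathbb Z^n$. The terms with $l\neq0$ are negligible on $V$, because $l\notin V$. Therefore, in every Schwartz seminorm,
\[
u_0^\otimes=\hat\varphi^\otimes+k^{-2n}L_Q+O(k^{-4n}).
\]
Next,
\[
u_m^\otimes(t)-u_{m-1}^\otimes(t)=k^{-2n}h_m^\otimes(t/k_m)+\sum_B\ \prod_{i\in B}\hat H_m(t_i)\prod_{i\notin B}u_{m-1}(t_i),
\]
where $B$ runs over the non-empty proper subsets of $\{1,\dots,n\}$. Let $t$ be in the support of the term indexed by $B$, and let $t_j$ have the largest modulus among the coordinates outside $B$. The gap property and (\ref{sep}) give
\[
|t_j|>\eta_mk_m\geq\max(2k_{m-1},k_m^{1/2}).
\]
In this range $u_{m-1}=u_0$, and every derivative of $u_0$ is $O(|t_j|^{-M})$ for all $M$, uniformly in $k$. Moreover $k_m+|t|\leq C|t_j|^2$. So each Schwartz seminorm of the term is $O(k_m^{-M})$ for all $M$, and the sum over $B$ and $m$ is negligible. We conclude that
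\begin{equation}\label{exp}
\hat p^\otimes=\hat\varphi^\otimes+k^{-2n}\Big\{L_Q+\sum_mh_m^\otimes(\cdot/k_m)+\mathcal E(R)\Big\},\qquad \|\mathcal E(R)\|_{q+1}=O(k^{-2n}).
\end{equation}

\emph{Step 3. A fixed point.} By (\ref{exp}), $\mathcal E(R)$ is real and even, vanishes at $0$, and depends continuously on $R$ in the supremum norm. Bounded subsets of $\X_{q+1}$ are relatively compact in $\X_q$. So for large $k$ the map $-\mathcal E$ is continuous from the closed unit ball of $\X_q$ into a compact subset of that ball. Schauder's theorem gives $R$ with $R=-\mathcal E(R)$. For this $R$, (\ref{dil}), (\ref{lin}) and (\ref{exp}) yield $\Lambda\hat p^\otimes=\Lambda\hat\varphi^\otimes$ on $K$.

\emph{Step 4. Distance from normality.} Let $U$ be the periodic union of intervals on which $kx/D$ is within $\pi\delta$ of $2\pi\mathbb Z$. Then $\int_Up\geq1-\delta-o(1)$ as $k\to\infty$. Given a normal law, remove from $U$ the two intervals nearest to its mode. What remains has normal probability at most $\delta$, since the normal density is monotone on each side of the mode. Its probability under $p$ is still at least $1-\delta-o(1)$, since $p$ is bounded uniformly in $k$. Thus $p$ is a $\lambda$-alternative for large $k$.
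\end{proof}

We turn to the statistics of Theorem 1. As the errors will be symmetric, signs can be ignored, and it suffices to treat two cases.

\emph{The beta case.} Here $r\geq3$ and $T(t)=|P_At|^2/|t|^2$, where $P_A$ projects onto a non-zero proper subspace $A$ of $V$.

For (a), let $V$ be the residual space of the model without the tested covariates, and let $A$ be spanned by their projections on $V$. The $F$ statistic, or the square of the $t$ statistic, is a constant times $T/(1-T)$. This smaller model still has a covariate, so Lemma \ref{gen} applies to it. For almost every choice of the tested covariates, both $A$ and $V\cap A^\perp$ contain good vectors.

For (b) with $r\geq3$, let $A=\R Pe_i$. Then $T(t)=t_i^2/(P_{ii}|t|^2)$, and $A$ contains a good vector.

\emph{The planar case.} Here $r=2$, $n\geq5$, and $T(t)$ is the angle of $t$ modulo $\pi$. Local statements about $T$ refer to charts of $\R/\pi\mathbb Z$. This covers (c), and (b) with $r=2$.

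In both cases let $\M F$ be the image under $T$ of the signed measure $F(t)|t|^{-r}dt$ on $V$. We identify it with its density.

\begin{lemma}\label{dual}
Suppose that $\check F$ and $F(t)|t|^{-r}$ are integrable and $F(0)=0$. If $\M F=0$, then $\Lambda F=0$.
\end{lemma}

\begin{proof}
The level sets of $T$ in $S$ are the orbits of a compact group, namely $O(A)\times O(V\cap A^\perp)$ or $\{\pm1\}$. Averaging over the group changes neither $\M F$ nor $\Lambda F$, so we may take $F$ invariant. Then the radial projection of $F(t)|t|^{-r}dt$ onto $S$ is zero.

Let $W$ be a homogeneous harmonic polynomial of degree $j\geq1$. By Hecke's identity, $W(x)e^{-|x|^2/2}$ is an eigenfunction of the Fourier transform (Stein and Weiss, 1971, Chapter IV). Writing $|x|^{-j}=C\int_0^\infty s^{j-1}e^{-s^2|x|^2/2}ds$ and using Fubini's theorem, we get
\[
\int_V\frac{W(x)}{|x|^j}\,\check F(x)\,dx=C_j\int_V\frac{W(t)}{|t|^j}\,F(t)\,\frac{dt}{|t|^r}=0 .
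\]
Also $\int\check F=F(0)=0$. The radial projection of $\check F$ is thus orthogonal to all spherical harmonics, so it is zero.
\end{proof}

The next lemma realises any smooth function with small support by blocks concentrated along a segment. Let $t^0\in V$ be non-resonant, with $|t^0|=1/2$ and at most one zero coordinate. Assume that it has $r$ simple indices, labelled $1,\dots,r$, such that $t_1,\dots,t_r$ are coordinates on $V$. Let $w\in V$ have $w_1=\pm1$ and $w_2=\dots=w_r=0$, and put $\tau(s):=T(t^0+sw)$. We consider two situations, with $s_0>0$ small:
\begin{enumerate}
\item[(A)] no coordinate of $t^0$ vanishes, $\tau'(0)\neq0$, and $\Sigma:=[-s_0,s_0]$;
\item[(B)] $\tau'(0)$ and $\tau''(0)$ are not both zero, $w_i\neq0$ if $t_i^0=0$, and $\Sigma:=[0,s_0]$.
\end{enumerate}
Put $\Delta_j:=2^{2^j}$ for $j\geq0$.

\begin{lemma}\label{seg}
In either situation there are $s_0>0$ and an integer $\nu_0$ such that the following holds for every $N\geq1$. Each $y$ in a bounded set of $C^N(\R)$ functions supported in $\tau(\Sigma)$ can be written as
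\[
y=\sum_{j\geq0}\sum_{\nu=1}^{\nu_0}\M h_{j\nu}^\otimes,\qquad \|h_{j\nu}\|_{C^a}\leq C_a\Delta_j^{3(a+1)-N/(4n)} .
\]
The blocks $h_{j\nu}$ depend continuously on $y$. They are supported in fixed sets whose gaps are at least a constant times $1/\Delta_j$.
\end{lemma}

\begin{proof}
Choose $s_0$ so that $s_0|w|\leq\eta_0/4$ and $|\tau'(s)|$ is at least a constant times $\operatorname{dist}(s,\partial\Sigma)$ on $\Sigma$. The same lower bound holds for every $|t_i^0+sw_i|$. Fix a smooth $\vartheta$ supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,2N+1$.

\emph{Step 1. Decomposition of $y$.} Convolve $y$ with $\Delta_j\vartheta(\Delta_j\cdot)$. Multiply the result by a cutoff at scale $1/\Delta_j$ that vanishes outside $\tau(\Sigma)$ and within $1/\Delta_j$ of its ends, and call the product $S_jy$. Since $y$ vanishes to order $N$ at the ends,
\[
\|S_jy-y\|_\infty\leq C\Delta_j^{-N},\qquad \|S_jy\|_{C^a}\leq C_a\Delta_j^a .
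\]
Put $y_j:=S_jy-S_{j-1}y$, with $S_{-1}:=0$. Then $y=\sum y_j$. As $\Delta_{j-1}=\Delta_j^{1/2}$, interpolation gives
\[
\|y_j\|_{C^a}\leq C_a\|y_j\|_\infty^{1/2}\|y_j\|_{C^{2a}}^{1/2}\leq C_a\Delta_j^{a-N/4}.
\]
Let $\Sigma_j$ be the set of $s\in\Sigma$ with $\tau(s)$ at distance at least $1/\Delta_j$ from the ends of $\tau(\Sigma)$. Put $\delta_j:=\delta\Delta_j^{-3}$, where $\delta>0$ will be small. The $j$th \emph{tube} consists of the points $t^0+sw+z$ with $s\in\Sigma_j$, $z\in V$, $z_1=0$ and $|z_2|,\dots,|z_r|\leq\delta_j$. On it $T$ takes values in $\tau(\Sigma)$, and $|\partial_sT|$ and all the $|t_i|$ are at least $c_1/\Delta_j$, for some $0<c_1<\eta_0$.

\emph{Step 2. The blocks.} If no coordinate of $t^0$ vanishes, let $\nu_0:=1$ and
\[
g_{j1}(s):=C_0\,y_j(\tau(s))\,|\tau'(s)|\,|t^0+sw|^r\quad\text{on }\Sigma,\qquad g_{j1}:=0\quad\text{elsewhere},
\]
where $C_0$ is defined by $ds\,dz_2\cdots dz_r=2C_0\,dt$.

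If $t_i^0=0$, fix $0<\gamma<1/4$ smaller than the distance, in the maximum norm, from $V$ to $\{0,\pm1\}^n\setminus\{0\}$. Call a set \emph{sparse} if $|u'|/|u|\notin(\gamma,1-\gamma)$ for all its elements $u,u'$. Take a finite smooth partition of unity $\omega_1,\dots,\omega_{\nu_0}$ on $\R\setminus\{0\}$, by even functions that are periodic in $\ln|u|$. With a long period and short supports, there are functions $\tilde\omega_\nu$ of the same kind that have sparse supports and equal $1$ near the support of $\omega_\nu$. Let $g_{j\nu}(s)$ be the function displayed above times $\omega_\nu(sw_i)$.

Define an even function $h=h_{j\nu}$, supported within $\eta_0$ of $\mathcal C(t^0)$, by the following pieces:
\[
h(u):=\begin{cases}
g_{j\nu}((u-t_1^0)/w_1)&\text{near }t_1^0,\\
\delta_j^{-1}\vartheta((u-t_l^0)/\delta_j)&\text{near }t_l^0,\ 2\leq l\leq r,\\
\chi((u-t_l^0)/\eta_0)&\text{near }t_l^0\neq0,\ l>r,\\
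\tilde\omega_\nu(u)\chi(u/\eta_0)\{1-\chi(\Delta_ju/c_1)\}&\text{near $0$, if some $t_i^0=0$.}
\end{cases}
\]
If no coordinate of $t^0$ vanishes, $h$ is zero near $0$. Let $I$ be the symmetric set formed by the supports of these pieces, using all of $\Sigma_j$ for the first one.

We claim that $I$ has gap $\eta:=\gamma c_1/(2\Delta_j)$, where $\gamma:=1/4$ if no coordinate of $t^0$ vanishes. Let $t\in V$ have its coordinates in $I\cup[-\eta,\eta]$, and apply (\ref{iso}). If $t$ is near $\pm t^0$, its first $r$ coordinates put $\pm t$ in the tube, so no coordinate lies in $[-\eta,\eta]$. If $t$ is near $0$ and has a coordinate in $I$, sparseness puts $t/\max_l|t_l|$ within $\gamma$ of a non-zero vector of $\{0,\pm1\}^n$, which is impossible. This proves the claim.

The same argument shows that $h^\otimes$ vanishes outside the tube and its reflection. On the tube, for small $\delta$,
\begin{equation}\label{tube}
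h^\otimes(t^0+sw+z)=g_{j\nu}(s)\prod_{l=2}^r\delta_j^{-1}\vartheta(z_l/\delta_j).
\end{equation}

\emph{Step 3. Inversion.} For fixed $z$, let $G_j(c,z)$ be the density of the image of the measure $C_0^{-1}\sum_\nu g_{j\nu}(s)\,|t^0+sw+z|^{-r}ds$ under $s\mapsto T(t^0+sw+z)$. Then $G_j(\cdot,0)=y_j$. By (\ref{tube}), $\sum_\nu\M h_{j\nu}^\otimes$ is the integral of $G_j(\cdot,z)$ against the product kernel in $z$.

In the variables $(s,z)$, differentiation in $c$ is $(\partial_sT)^{-1}\partial_s$, and differentiation in $z_l$ at fixed $c$ is $\partial_{z_l}-(\partial_{z_l}T/\partial_sT)\partial_s$. Each costs at most a factor $C\Delta_j^2$. So the derivatives of $G_j$ of order $a$ are $O(\Delta_j^{2a+1}\|y\|_{C^N})$, uniformly in small $\delta$. Taylor's formula in $z$, with $M:=2N+2$, gives
\[
\Big\|\sum_\nu\M h_{j\nu}^\otimes-y_j\Big\|_{C^N}\leq C\delta_j^M\Delta_j^{2(N+M)+1}\|y\|_{C^N}=C\delta^M\Delta_j^{-1}\|y\|_{C^N}.
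\]
For small $\delta$, the linear map $y\mapsto\sum_{j,\nu}\M h_{j\nu}^\otimes$ is therefore within $1/2$ of the identity on the space of $C^N$ functions supported in $\tau(\Sigma)$. Applying the construction to the preimage of $y$ gives an exact representation.

Finally, multiply the first piece of $h$ by $\Delta_j^{N/4}$, and then all of $h$ by $\Delta_j^{-N/(4n)}$. This does not change (\ref{tube}), and it gives the stated bounds.
\end{proof}

Lemma \ref{seg} needs vanishing at the ends of a segment. We arrange this at the \emph{special points}, which are $0$ and $1$ in the beta case, and the $n$ angles $T(t^{(i)})$ in the planar case.

\begin{lemma}\label{jets}
For each $N$ there are $q$ and a bounded linear map $R\mapsto F_R$ on $\X_q$ with the following properties. Its values are linear combinations of finitely many fixed functions $L_Q$ and $h^\otimes$, where $Q$ is even, $Q(0)=0$, and $h$ is a product block. Moreover $\|\M(R-F_R)\|_{C^N}\leq C\|R\|_q$, and $\M(R-F_R)$ and its first $N$ derivatives vanish at the special points.
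\end{lemma}

\begin{proof}
Put $F^\flat(\theta):=\int_0^\infty F(s\theta)\,ds/s$ for $\theta\in S$, and let $\bar F(c)$ be its mean over $\{T=c\}$. Then $\M F$ is $\bar F$ times a constant in the planar case. In the beta case it is $\bar F$ times a multiple of a beta density, whose exponents are at least $-1/2$.

For $q$ large, $\|\bar F\|_{C^{N+1}}\leq C\|F\|_q$ on $\X_q$. At the ends in the beta case this uses the theorem of Whitney (1943) that an even $C^{2a}$ function of $x$ is a $C^a$ function of $x^2$. It applies because $\bar F(\cos^2x)$ is as smooth as $F^\flat$, and is even about $0$ and $\pi/2$. It therefore suffices to show that the allowed combinations $F$ give $\bar F$ arbitrary Taylor polynomials of degree $N$ at the special points.

If $Q(u)=u^{2j}$, then $L_Q^\flat$ is a positive multiple of $\sum_l\theta_l^{2j}$, which is constant for $j=1$. So $L_Q^\flat$ can be $\sum_lg(\theta_l)$ for any even polynomial $g$. Only finitely many derivatives matter, so by approximation we may use any smooth even $g$.

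In the planar case fix $i$ and $j\neq i$, and take $g$ supported near $\pm t_j^{(i)}$. By Lemma \ref{gen}(iv), $\sum_lg(\theta_l)$ equals $g(\theta_j)$ near $t^{(i)}$ and vanishes near the other special points. The tangent to $S$ at $t^{(i)}$ is parallel to $Pe_i$, so $\theta_j$ is a local coordinate by Lemma \ref{gen}(iii). This settles the planar case.

In the beta case suppose that $\{T=0\}$ contains a good vector $t^0$, with $|t^0|=1/2$. For small $\eta$, let $F$ be $|P_At|^{2j}\prod_l\chi((t_l-t_l^0)/\eta)$ plus its reflection. This is a finite sum of functions of the form (\ref{prod}). Its mean $\bar F$ vanishes near $1$, and equals $c^j$ times a smooth function that is positive at $0$. Taking $j=0,\dots,N$ handles the point $0$. The point $1$ is handled in the same way, without affecting $0$.

There remains the point $0$ in (b). Take $g(u)=u^{2j}\chi(u/\delta)$. The term $g(\theta_i)$ contributes $(P_{ii}c)^j$ near $c=0$. For the other terms write $\theta=xv+\sqrt{1-x^2}\,\xi$, where $v$ is a unit vector of $A$, $x^2=c$, and $\xi$ is uniform on the unit sphere of $V\cap A^\perp$. For $l\neq i$ the form $t_l$ is non-zero on this space, whose dimension is at least $2$. So the density of $\theta_l$ at $u$ is smooth in $(u,x)$ near $(0,0)$, and $g(\theta_l)$ contributes $O(\delta)$ to each Taylor coefficient. For small $\delta$, the choices $j=0,\dots,N$ span all the Taylor polynomials at $0$. The point $1$ is corrected afterwards, as above.
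\end{proof}

\begin{proposition}
For the statistics of the beta and planar cases, $(T,\R)$ is correctable.
\end{proposition}

\begin{proof}
We first find a segment as in Lemma \ref{seg} at each value $c$ of $T$.

In the beta case with $0<c<1$, the quadratic form $|P_At|^2-c|t|^2$ is non-degenerate and $r\geq3$, so it does not vanish on any hyperplane. Its zero set is a hypersurface, which therefore contains a good vector. There $\nabla T\neq0$, so (A) holds for one of the $r$ coordinate directions.

For $c\in\{0,1\}$ take a good vector in $\{T=c\}$, except when $c=0$ in (b). In that case Lemma \ref{gen}(i),(ii) give a non-resonant vector with $t_i^0=0$ and all other indices simple. These indices include a coordinate system because $e_i\notin V$. At each of these points the Hessian of $T$ is semidefinite and non-zero, so $\tau''(0)\neq0$ for some coordinate direction. When $t_i^0=0$ this also gives $w_i\neq0$. Thus (B) holds.

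In the planar case no vector is resonant, and at most one of the forms in Lemma \ref{gen}(i) vanishes at a given vector. So there are two simple indices, which give coordinates, and $w$ is not parallel to $t^0$. Hence (A) holds away from the special points, and (B) holds on both sides of each special point.

By compactness, finitely many of these segments cover the range of $T$. They do not depend on $N$. Split $\M(R-F_R)$ by a partition of unity, cutting also at the special points, and apply Lemma \ref{seg} to each part. Together with Lemma \ref{jets}, this gives $\M R=\M L_Q+\sum_m\M h_m^\otimes$.

List first the finitely many blocks of Lemma \ref{jets}, with equality in (\ref{sep}). Then list the others by increasing $j$, with $\kappa_m:=2\kappa_{m-1}\Delta_j^6/\eta_m^2$. The number of blocks for each $j$ is fixed, and $\prod_{l\leq j}\Delta_l\leq\Delta_j^2$. Hence
\[
\Delta_j^6\leq\kappa_m\leq C\Delta_j^{C_1},
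\]
with $C_1$ independent of $N$. Choosing $N\geq8nC_1$ gives (\ref{size}). Now $R-L_Q-\sum h_m^\otimes$ satisfies the hypotheses of Lemma \ref{dual}, and (\ref{lin}) follows.
\end{proof}

Propositions 1 and 2 prove Theorem 1.

For Theorem 2, let $T$ be regular, with analytic pieces $T_\nu$. Choose a finite set $\mathcal V\subset S$ such that every vector that is not good is orthogonal to some $v\in\mathcal V$. The set $E$ consists of the numbers $T_\nu(\pm v)$ and the critical values of each $T_\nu$ on $S\cap\Pi$. Here $\Pi$ runs over the affine hulls of the faces of its simplex, including $V$, and all values count as critical when $S\cap\Pi$ is finite. An analytic function on a compact analytic manifold has finitely many critical values, so $E$ is finite. It contains the ends of the interval $T(S)$. We may therefore assume that $K$ is a finite union of non-degenerate closed intervals in $T(S)\setminus E$.

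\begin{lemma}\label{reg}
For each $N$ there is $q$ with $\|\Lambda F\|_{C^N(K)}\leq C\|F\|_q$. For each $c\in K$ there is $x^0\in V$, near which $T$ is smooth, such that $T(x^0)=c$ and $\nabla T(x^0)$ is good.
\end{lemma}

\begin{proof}
The radial projection of $\check F$ has density $\int_0^\infty\check F(s\theta)s^{r-1}ds$ on $S$. Its $C^N$ norm is at most $C\|F\|_q$ for $q$ large. Consider a point of $S$ in the $\nu$th simplex at which $T_\nu\notin E$. By the definition of $E$, the function $T_\nu$ and the barycentric coordinates that vanish there are part of a local coordinate system on $S$. Integrating in these coordinates, with a partition of unity, proves the first assertion.

These coordinates also show that $\{T=c\}\cap S$ meets the interior of a simplex, say the $\nu$th. Let $\Gamma$ be the component of $\{x\in V\setminus\{0\}:T_\nu(x)=c\}$ through such a point. It is a closed analytic hypersurface of $V\setminus\{0\}$, and contains no multiple of any $v\in\mathcal V$. If $\partial_vT_\nu$ vanished on all of $\Gamma$, then $x+sv\in\Gamma$ for all $x\in\Gamma$ and $s>0$. Letting $s\to\infty$ would give $c=T_\nu(v)\in E$. So each $\partial_vT_\nu$ has a nowhere dense zero set in $\Gamma$, which proves the second assertion.
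\end{proof}

\begin{lemma}\label{osc}
For each $c_0\in K$ there are a good $t^0$ with $|t^0|=1/2$, a neighbourhood $U$ of $c_0$ and $\delta>0$ with the following property. Let $\omega\in C_c^\infty(U)$ and $1\leq\rho\leq\xi\leq(1+\delta)\rho$. Then there is $F(t)=\prod_if_i(t_i)$, with complex $f_i$ supported within $\eta_0$ of $t_i^0$, such that
\[
\Lambda F(c)=\omega(c)e^{i\xi c}+O(\rho^{-M})\quad\text{in }C^N(K),\quad\text{for all }M,N.
\]
Only $f_1$ depends on $\xi$. Moreover $\|f_1\|_{C^a}\leq C_a\rho^{a+1}$, and $\|f_i\|_{C^a}\leq C_a\rho^a$ for $i>1$.
\end{lemma}

\begin{proof}
Take $x^0$ from Lemma \ref{reg}, scaled so that $t^0:=\nabla T(x^0)$ has length $1/2$. Regard $T$ as a function on $\R^n$. Since $t_1^0\neq0$, a short segment $x^0+se_1$ carries a complex measure $\mu$, of total variation $O(\rho)$, whose image under $T$ has density $(\omega e^{i\xi c})'$. Define $B$ on $\R^n$ and $F$ on $V$ by
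\[
\hat B(\rho t):=\prod_i\chi((t_i-t_i^0)/\eta_0),\qquad F(t):=\hat\mu(\rho t)\hat B(\rho t).
\]
Then $F$ is a product with the stated bounds. By (\ref{dil}), $\Lambda F$ is the distribution function of $T$ under $\mu*B$.

For small $z\in\R^n$, the image under $T$ of the translate of $\mu$ by $z$ has a density $G(c,z)e^{i\xi\Theta(c,z)}$. Here $G$ has all derivatives $O(\rho)$, and $\Theta(c,z)=T(x^0+se_1)$, where $s$ solves $T(x^0+se_1+z)=c$. In particular $\nabla_z\Theta(c_0,0)=-t^0$.

Let $\zeta(z)$ be a smooth cutoff equal to $1$ near $0$, and put $\Psi_c(z):=\zeta(z)G(c,z)e^{i\xi\Theta(c,z)}$. If $U$, $\delta$ and the support of $\zeta$ are small, then $|(\xi/\rho)\nabla_z\Theta+t^0|<\eta_0/4$ on the support of $\Psi_c$. Repeated integration by parts shows that $\hat\Psi_c(-t)=O((\rho+|t|)^{-M})$ wherever $\hat B(t)\neq1$. The same holds for its derivatives in $c$. Hence
\[
\int B(z)\Psi_c(z)\,dz=(2\pi)^{-n}\int\hat B(t)\hat\Psi_c(-t)\,dt=\Psi_c(0)+O(\rho^{-M})=(\omega e^{i\xi c})'+O(\rho^{-M}),
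\]
with all derivatives in $c$. This is the density of $T$ under $\mu*(\zeta B)$. Every Schwartz seminorm of $\mu*((1-\zeta)B)$ is $O(\rho^{-M})$ for all $M$, so Lemma \ref{reg} bounds its contribution.
\end{proof}

\begin{proposition}
For $T$ regular and $K$ as above, $(T,K)$ is correctable.
\end{proposition}

\begin{proof}
\emph{Step 1. High frequencies.} Cover $K$ by finitely many neighbourhoods from Lemma \ref{osc}. Take a common $\delta$ and a partition of unity $\omega_l$, and put $\rho_j:=(1+\delta)^j$. Let $N\geq3$. Extend each real $y\in C^N(K)$, linearly and boundedly, to a $C^N$ function with fixed compact support. Then $|\hat y(\xi)|\leq C|\xi|^{-N}\|y\|_{C^N}$, and on $K$
\[
y(c)=\frac1\pi\operatorname{Re}\sum_l\int_0^\infty\hat y(\xi)\,\omega_l(c)e^{i\xi c}\,d\xi .
\]
On $[\rho_j,\rho_{j+1}]$ replace $\omega_le^{i\xi c}$ by $\Lambda F$, with $F$ from Lemma \ref{osc}. The integration in $\xi$ affects only $f_1$. It thus produces a single product $F$, with $\|f_1\|_{C^a}\leq C_a\rho_j^{a+2-N}\|y\|_{C^N}$.

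Since $T$ is even, $\operatorname{Re}\Lambda F=\Lambda[\frac12\operatorname{Re}\{F(t)+F(-t)\}]$. Splitting each $f_i$ into real and imaginary parts expresses the function in brackets as a sum of $2^{n-1}$ functions of the form (\ref{prod}). Share the factor $\rho_j^{2-N}$ equally among the $n$ factors. For $y$ in a bounded set, we obtain product blocks with
\begin{equation}\label{hb}
\|h\|_{C^a}\leq C_a\rho_j^{a-(N-2)/n}.
\end{equation}
Their gaps, and their number for each $j$, do not depend on $j$ or $N$. The sum of all the $\Lambda h^\otimes$ is $y+\mathcal Ky$. The linear operator $\mathcal K$ collects the range $0\leq\xi\leq1$ and the errors of Lemma \ref{osc}. It is bounded into $C^{N+1}(K)$, hence compact on $C^N(K)$.

\emph{Step 2. The remaining finitely many conditions.} The range of $\mathrm{Id}+\mathcal K$ is closed and has finite codimension. Let $\mathcal R$ be spanned by this range and by the functions $\Lambda h^\otimes$ for all product blocks $h$. Then $\mathcal R$ is closed, and finitely many blocks suffice to span it. We claim that $\Lambda\X_q\subset\mathcal R$ for large $q$.

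Let $\psi$ be a continuous linear functional that vanishes on $\mathcal R$. By Lemma \ref{reg}, $\langle u,G\rangle:=\psi(\Lambda\hat G)$ defines an even tempered distribution on $V$. Products of functions of one variable span a dense subspace of the test functions on a cube. So (\ref{dil}) and (\ref{prod}) show that $\hat u$ vanishes near every good vector. Thus $\hat u$ is supported where $\prod_{v\in\mathcal V}\langle v,t\rangle=0$. It has finite order, so it is annihilated by a power of this polynomial (H\"ormander, 1983, Theorem 2.3.3). Hence
\[
\partial_{v_1}\cdots\partial_{v_M}u=0\qquad\text{for some }v_1,\dots,v_M\in\mathcal V .
\]
Since $T(v)\notin K$, the distribution $u$ is constant on an open cone around each $v\in\mathcal V$. Every line parallel to $v$ enters this cone. So a distribution that is constant on the cone and is annihilated by $\partial_v$ equals that constant on all of $V$. We can therefore remove the derivatives one at a time, and conclude that $u$ is constant.

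It follows that $\psi(\Lambda R)$ is a fixed multiple of $R(0)$ for Schwartz functions $R$. By approximation, $\psi$ vanishes on $\Lambda\X_q$ once $q$ exceeds the value in Lemma \ref{reg}. The Hahn--Banach theorem proves the claim.

\emph{Step 3. The scales.} The operator $\mathrm{Id}+\mathcal K$, supplemented by the finitely many blocks, maps onto $\mathcal R$ and has a finite-dimensional kernel. It therefore has a bounded linear right inverse. Applying this inverse to $\Lambda R$ gives (\ref{lin}) with $Q=0$.

List the supplementary blocks first and the others by increasing $j$, and put $\kappa_m:=2(1+\delta)^2\kappa_{m-1}/\eta_m^2$. Then $\rho_j^2\leq\kappa_m\leq C\rho_j^{C_1}$, with $C_1$ independent of $N$. For $N\geq2+2nC_1$, (\ref{hb}) implies (\ref{size}).
\end{proof}

Propositions 1 and 3 prove Theorem 2.

\section{Conclusions}

In almost every regression with an intercept, at least two covariates and at least two residual degrees of freedom, an exact Student law for a slope does not imply normal errors. Neither does the exact law of one standardised residual. With exactly two residual degrees of freedom, no test based on standardised residuals can detect the errors of Theorem 1(c). This remains true if the experiment is repeated any number of times, with $\beta$ and $\sigma$ estimated afresh each time.

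The phenomenon does not depend on irrational covariates. The full condition $V\cap\mathbb Z^n=\{0\}$ was needed only for the factor $J$. With $J=1$ it suffices to exclude the non-zero vectors of $\{0,\pm1\}^n$. The exceptional designs then form a semialgebraic null set, which lies in a proper algebraic set. For every design outside that set, rational or not, both theorems hold with a compactly supported density, though without the bound on total variation.

The results have limits. The density depends on $n$, on the design and on the statistic, and its distribution function is close to $\phi$. Theorem 2 leaves out a neighbourhood of the finite set $E$. The method does not apply to a plain sample ($d=0$), since then $(1,-1,0,\dots,0)\in V$ and there are no good vectors for $n\geq3$. Finally, we do not know whether the law of $Y$ characterises normality for almost every design when $d+3<n<2d+5$.

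\section{Appendix 1. Proof of Lemma \ref{gen}}

Take independent standard normal covariates. Then $V$ is a uniformly distributed $r$-dimensional subspace of $H_0:=\mathbf 1^\perp$.

(i) A fixed non-zero vector is orthogonal to $z_1$ with probability zero. The listed forms are non-zero on $H_0$. For $n\geq5$ no two are proportional on $H_0$, because two of them involve at most four coordinates. Since $r\geq2$, these properties pass to $V$ almost surely.

(ii) The vectors of $\mathcal C(t)^n$ have the form $Mt$, for matrices $M$ in a fixed finite set. If $Mt=ct$ with $c\neq0$, multiplication by $|c|$ preserves the finite set of non-zero $|t_i|$, so $c=\pm1$. Thus, if $t$ is resonant, every $z_j$ is orthogonal to two independent vectors $t$ and $Mt$.

The pairs $(t,z)$ with this property and $t\in H_0$ form a semialgebraic set of dimension at most $n-1+d(n-2)$. For almost every $z\in\R^{nd}$ its fibre is empty or has dimension at most $n-1-2d=r-d$. For each $M$ the fibre is the subspace $\{t\in V:Mt\in V\}$, with the three subspaces $Mt=0$, $Mt=t$ and $Mt=-t$ removed. If it is not empty, it has the dimension of that subspace.

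(iii) Put $a:=Pe_i$. This vector can be parallel to any $t\in H_0$ with $t_i\neq0$: take $V=\R t\oplus V'$ with $V'$ orthogonal to $t$ and $e_i$. So none of the analytic equations $a_j=0$ and $a_j=\pm a_l$ ($j\neq l$) holds identically, and almost surely all indices are simple.

Given $a$, rotation invariance shows that $V=\R a\oplus V'$, where $V'$ is a uniform subspace of dimension $r-1$ in $H_0\cap\{a,e_i\}^\perp$. The latter space has dimension $n-3>r-1$. So each of the finitely many vectors of $\mathcal C(a)^n\setminus\R a$ lies in $V$ with probability zero.

(iv) If $a,b$ is a basis of $V$, then $t^{(i)}$ is proportional to $b_ia-a_ib$. Each forbidden equality is therefore a polynomial equation in $(a,b)\in H_0^2$. None holds identically. Indeed, for $i\neq i'$ we may prescribe $t^{(i)}$ and $t^{(i')}$ to be generic unit vectors of $H_0\cap e_i^\perp$ and $H_0\cap e_{i'}^\perp$, and let $V$ be their span. \qed

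\section{Appendix 2. The full residual vector in larger samples}

Some restriction on $n$ is necessary in Theorem 1(c). The following argument adapts the classical one of Zinger (1956) and Kotlarski (1967).

\begin{proposition}
Let $n\geq2d+5$, and suppose that $P\varepsilon\neq0$ almost surely. If $Y$ has its normal-theory law, then the errors are normal.
\end{proposition}

\begin{proof}
Take disjoint sets of $d+3$ and $d+2$ indices. The space $V$ contains a plane supported on the first and a line supported on the second. The projections $U_1=\varrho e^{i\theta}$ and $U_2$ of $\varepsilon$ on them are independent, and $(U_1,U_2)$ has a uniform direction in $\R^3$. Hence $\mathbb E(\varrho^{is}e^{ij\theta})\,\mathbb E|U_2|^{-is}$ has the same value as under normality. This value is $\Gamma(1+is/2)\Gamma(1/2-is/2)/\sqrt\pi\neq0$ for $j=0$, and it is zero for every other integer $j$. So $U_1$ is rotation invariant.

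Near $0$, the logarithm $g$ of its characteristic function is radial. It is also a finite sum of functions that are each constant along some direction. So $g$ is annihilated, as a distribution, by a product of directional derivatives, and by all rotations of that product. Averaging the square of this operator over rotations shows that a power of the Laplacian annihilates $g$. Thus $g$ is analytic, and its power series in $|t|^2$ terminates.

By Marcinkiewicz's theorem, a characteristic function that is the exponential of a polynomial is normal. So $U_1$ is normal. By Cram\'er's theorem, independent summands of a normal variable are normal. Hence the errors are normal.
\end{proof}

\section{References}

\begin{enumerate}
\item Bondesson, L. (1983). When is the $t$-statistic $t$-distributed? \textit{Sankhy\=a} A 45, 338--345.
\item H\"ormander, L. (1983). \textit{The Analysis of Linear Partial Differential Operators I}. Springer, Berlin.
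\item Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). \textit{Characterization Problems in Mathematical Statistics}. Wiley, New York.
\item Kalemkerian, J. (2017). A truncated Cram\'er--von Mises test of normality. arXiv:1709.06230.
\item Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \textit{Pacific J. Math.} 20, 69--76.
\item Laha, R. G. (1958). An example of a nonnormal distribution where the quotient follows the Cauchy law. \textit{Proc. Nat. Acad. Sci. USA} 44, 222--223.
\item Mauldon, J. G. (1956). Characterizing properties of statistical distributions. \textit{Quart. J. Math.} 7, 155--160.
\item Nash, J. (1954). $C^1$ isometric imbeddings. \textit{Ann. of Math.} 60, 383--396.
\item Pierce, D. A. and Kopecky, K. J. (1979). Testing goodness of fit for the distribution of errors in regression models. \textit{Biometrika} 66, 1--5.
\item Prokhorov, A. V. and Savitskii, A. V. (2021). Characterizing statistics and their applications. \textit{Teor. Veroyatnost. i Primenen.} 66(3), 487--507.
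\item Shapiro, S. S. and Wilk, M. B. (1965). An analysis of variance test for normality (complete samples). \textit{Biometrika} 52, 591--611.
\item Small, C. G. (1983). Characterization of type from maximal invariant spectra. \textit{Ann. Statist.} 11, 979--983.
\item Stein, E. M. and Weiss, G. (1971). \textit{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press.
\item Whitney, H. (1943). Differentiable even functions. \textit{Duke Math. J.} 10, 159--160.
\item Zinger, A. A. (1956). On a problem of A. N. Kolmogorov (in Russian). \textit{Vestnik Leningrad. Univ.} 11(1), 53--56.
\item Zinger, A. A. and Linnik, Yu. V. (1964). On a characteristic property of the normal law. \textit{Theory Probab. Appl.} 9, 624--626.
\item Zygmund, A. (1959). \textit{Trigonometric Series}, 2nd ed. Cambridge University Press.
\end{enumerate}

\end{document}
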